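# DECOUPLING COMPLETE-DATA SPACES AND NON-GAUSSIAN NOISE: MATCHING BOUNDS ON FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expectation-maximization (EM) algorithms for superimposed signals use a complete-data space (CDS) whose likelihood has one factor per signal, so that the M-step decouples. The more Fisher information this CDS carries, the slower the algorithm. This paper considers one sample of $K$ superimposed signals in additive noise, and all such spaces whose factors are absolutely continuous in the signal values. For every noise density and every $K$, we determine the least worst-case information per signal to within absolute constants. It is finite exactly when the density belongs to the Besov space $B^2_{1,1}$. For noise proportional to $\exp(-|x|^p)$ it is infinite if $p\le1$, of order $K$ if $1<p\le2$, and of order $K^{2-2/p}$ if $p\ge2$. It is also infinite for some log-concave densities arbitrarily close to the Gaussian. Consequently, when samples are completed separately and worst-case rates are computed from expected information, every decoupled EM algorithm can be unboundedly slower than De Pierro's separable surrogate method.

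## INTRODUCTION

The standard EM algorithm [1] for superimposed signals divides the Gaussian noise among the signals and treats the noisy components as the complete data [2]. Fessler and Hero [3] broadened the notion of a CDS by letting the measurements depend on it randomly. They also showed that reducing its Fisher information accelerates EM, which led to the space-alternating (SAGE) algorithm [3, 4]. In this paper we ask how far the information can be reduced if all the signals are still to be updated in parallel.

For non-Gaussian noise, the usual approach writes the noise as a mixture of Gaussians [5, 6]. Meng and van Dyk [7] minimize information within a chosen parametric family of augmentations. Such constructions give upper bounds. The lower bound supplied by data processing is $K$ times the Fisher information of the noise. For smooth log-concave noise this is also the expected curvature of De Pierro's separable surrogate [8], which uses convexity and no complete data. The relation between such surrogates and EM is discussed in [9].

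We show that this lower bound can be far from attainable, and we find what is missing. There are two obstructions, roughness of the noise density and tails lighter than Gaussian. A matching construction shows that, up to constants, there are no others. For Gaussian scale mixtures we also identify the leading constant as $K$ grows.

The problem reduces to writing a density as a mixture of convolutions. The closest earlier work we know is that of Bobkov, Chistyakov and Götze [10], who derive necessary smoothness properties of convolutions of densities with finite information. Our condition is both necessary and sufficient, and our bounds are uniform in $K$. Classical atomic decompositions of Besov spaces [11] have signed coefficients, and the positive mixtures of [12] are approximations. A CDS requires a decomposition that is both positive and exact.

## DECOUPLING COMPLETE-DATA SPACES

Consider one sample

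$$Y=\theta_1+\dots+\theta_K+\epsilon,\qquad \boldsymbol\theta\in\mathbb R^K,\quad K\ge2, \tag{1}$$

where $\theta_k$ is the value of the $k$th signal and $\epsilon$ has a known density $g$. The last section combines such samples into an estimation problem. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

For a density $q$, let $I(q)=\int_{q>0}(q')^2/q$, with $I(q)=\infty$ if $q$ has no absolutely continuous version. We use the following standard facts [10, 13]. The functional $I$ is convex under mixtures. When it is finite, $I(q)=4\|(\sqrt q)'\|_2^2$ and $\|q'\|_1\le\sqrt{I(q)}$. Stam's inequality implies

$$I(q_1*\dots*q_m)\le m^{-2}\sum_{k=1}^m I(q_k). \tag{2}$$

**Definition 1.** *A random element $\mathbf X$ is a* decoupling CDS *for (1) if the following hold.*

*(i) Its density with respect to some σ-finite measure $\nu$ is*

$$f(\mathbf x;\boldsymbol\theta)=\prod_{k=1}^K f_k(\mathbf x;\theta_k),$$

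*where each $f_k\ge0$ is jointly measurable and locally absolutely continuous in $\theta_k$.*

*(ii) Some Markov kernel that does not depend on $\boldsymbol\theta$ turns $\mathbf X$ into a variable distributed as $Y$, for every $\boldsymbol\theta$.*

Condition (ii) is admissibility in the sense of [3], and (i) makes the M-step separate. Every factor may depend on all of $\mathbf x$, so $\mathbf X$ need not consist of independent pieces. Put $F_k(\boldsymbol\theta)=E_{\boldsymbol\theta}\{(\partial_k\log f(\mathbf X;\boldsymbol\theta))^2\}$, reading the derivative as zero where it does not exist. The least information per signal is

$$J_K(g)\triangleq\inf_{\mathbf X}\ \sup_{\boldsymbol\theta}\ \frac1K\sum_{k=1}^KF_k(\boldsymbol\theta),$$

where the infimum is over decoupling complete-data spaces and $\inf\emptyset=\infty$.

**Definition 2.** *A* splitting *of $g$ is a representation $\epsilon=Z_1+\dots+Z_K$ in which the $Z_k$ are independent given some random element $V$, with conditional densities $q_k$. Its* cost *is $E\bar I$, where $\bar I=K^{-1}\sum_kI(q_k)$.*

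**Theorem 1:** *$J_K(g)$ is the infimum of the costs of all splittings. Moreover, let $\Theta_1,\dots,\Theta_K$ be independent, with densities $\tau_k(t)=(2/\ell)\cos^2(\pi(t-t_k)/\ell)$ on $|t-t_k|\le\ell/2$, for any centers $t_k$ and any $\ell>0$. Then every decoupling CDS satisfies*

$$E\,\frac1K\sum_kF_k(\boldsymbol\Theta)\ge J_K(g)-\frac{4\pi^2}{\ell^2}. \tag{3}$$

Proof: Let $J'$ be the infimum of the costs. Given a splitting of finite cost, take

$$\mathbf X=(V,\theta_1+Z_1,\dots,\theta_K+Z_K).$$

This is a decoupling CDS with $F_k\equiv EI(q_k)$, so $J_K\le J'$.

For the converse we use the computation behind the van Trees inequality [14]. Assume the left side of (3) is finite. Draw $\boldsymbol\Theta$, then $\mathbf X$, then $Y$, and put $V=(\mathbf X,Y)$. By Definition 1, the $\Theta_k$ are independent given $V$, with densities proportional to $\tau_kf_k(\mathbf X;\cdot)$. Since $Y-\sum_k\Theta_k$ has density $g$, the variables $Z_k=Y/K-\Theta_k$ form a splitting. For this splitting,

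$$EI(q_k)=E\Big(\frac{\tau_k'}{\tau_k}(\Theta_k)+\partial_k\log f(\mathbf X;\boldsymbol\Theta)\Big)^2=\frac{4\pi^2}{\ell^2}+EF_k(\boldsymbol\Theta).$$

To see that the cross term vanishes, note that $\int|\partial_kf|\,d\nu\le\sqrt{F_k}$ is locally integrable where the prior density is positive. Fubini's theorem and $\int f\,d\nu=1$ then give $\int\partial_kf\,d\nu=0$ almost everywhere there.

Thus (3) holds with $J'$ in place of $J_K$. Letting $\ell\to\infty$ gives $J_K\ge J'$. □

## GAUSSIAN SCALE MIXTURES

If the noise is Gaussian given a random scale, one can reveal the scale and divide the noise equally as in [2]. No decoupling CDS does much better when $K$ is large.

**Theorem 2:** *Always $J_K(g)\ge KI(g)$, with equality for Gaussian noise. If $K\ge3$ and $\epsilon=\sigma G$, where $G$ is standard normal and independent of $\sigma>0$, then*

$$(K-2)\,E\sigma^{-2}\le J_K(g)\le K\,E\sigma^{-2}.$$

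Proof: The first inequality follows from Theorem 1, (2) and convexity. Taking $Z_k\sim N(0,\sigma^2/K)$ given $\sigma$ proves the upper bound, and hence the Gaussian equality.

For the lower bound we use Zhang's inequality [15] for characteristic functions:

$$|\hat q(t)|^2\le \frac{I(q)}{I(q)+t^2}.$$

To check it, translate $Z\sim q$ so that $r=\hat q(t)\ge0$. Then $|t|r=|\int\sin(tz)q'(z)\,dz|\le(I(q)(1-r^2))^{1/2}$, because $E\sin^2(tZ)\le1-r^2$.

Since $\log(I/(I+t^2))$ is concave in $I$, every splitting satisfies $|\hat g(t)|\le E(1+t^2/\bar I)^{-K/2}$. Therefore

$$E\sigma^{-2}=\int_0^\infty t\,\hat g(t)\,dt\le\frac{E\bar I}{K-2}.\qquad\square$$

For example, $K-2\le J_K\le K$ for every Student density of unit scale.

## GENERAL NOISE

Let $\Delta_hg(x)=g(x+h)-g(x)$. We measure roughness by

$$B(g)\triangleq\int_0^\infty\|\Delta_h^4g\|_1\,\frac{dh}{h^3},$$

the seminorm of the Besov space $B^2_{1,1}$. For continuous $g$ and $g(x)>0$, we measure how quickly the density can fall by

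$$b_K(x)\triangleq\sup_{y:\ g(y)<g(x)/e}\frac{\min\{K,\ \log(g(x)/g(y))\}}{(x-y)^2},\qquad T_K(g)\triangleq\int_{g>0}b_K\,g.$$

The logarithm is $+\infty$ when $g(y)=0$. Our main result is the following.

**Theorem 3:** *For every density $g$ and every $K\ge2$, $J_K(g)$ is finite if and only if $B(g)$ is finite. In that case $g$ has a continuously differentiable version, for which $T_K(g)\le CK\,B(g)$ and*

$$cK\,\big(B(g)+T_K(g)\big)\ \le\ J_K(g)\ \le\ CK\,\big(B(g)+T_K(g)\big). \tag{4}$$

The next two sections contain the proof. We first give two consequences.

**Corollary 1:** *For $g\propto\exp(-|x|^p)$, $J_K=\infty$ if $0<p\le1$. Otherwise, with constants depending only on $p$,*

$$J_K\asymp K\quad(1<p\le2),\qquad J_K\asymp K^{2-2/p}\quad(p\ge2).$$

*For a fixed compactly supported $g$ with $B(g)<\infty$, $J_K\asymp K^2$.*

Proof: For $p\le1$ the density is not continuously differentiable. Let $p>1$ and let $h$ be small. The region $|x|\le5h$ contributes $O(h^{1+p})$ to $\|\Delta_h^4g\|_1$. The rest contributes at most $h^4\int_{|x|>h}|g^{(4)}|=O(h^{1+\min(p,2)})$. Hence $B(g)<\infty$.

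The nearest point to $x$ at which $\log g$ has fallen by $t$ is at distance $r=(|x|^p+t)^{1/p}-|x|$, so $b_K(x)=\sup_{1<t\le K}t/r^2$. We have $r\le t^{1/p}$ and, by convexity, $t\le p(|x|^p+t)^{1-1/p}r$. Thus

$$K^{1-2/p}\le b_K(x)\le C_p\big(|x|^{2p-2}+\max\{1,K^{1-2/p}\}\big).$$

For compact support, $b_K$ is at least $K$ divided by the squared diameter of the support. Now apply Theorem 3. □

Thus even two signals in Laplace noise cannot be decoupled with bounded information. The same failure occurs without any corner in the density.

**Corollary 2:** *For every $\delta>0$ there is a positive, twice continuously differentiable density $g$, equal to the standard normal density outside a compact set, such that $|(\log g)''+1|\le\delta$ everywhere and $J_K(g)=\infty$ for all $K\ge2$.*

Proof: By Banach's theorem on lacunary coefficients [16, Ch. XII, §7], every real square-summable sequence occurs as the cosine coefficients, at frequencies $2^j$, of a continuous $2\pi$-periodic function. Use the sequence $1/j$, remove the mean, and integrate twice. This gives a periodic $C^2$ function $w$ of mean zero whose cosine coefficient at frequency $2^j$ is $-4^{-j}/j$.

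Choose a smooth, compactly supported $\chi$ with $\sum_m\chi(x+2\pi m)=1$. Let $g$ be the standard normal density plus $\eta\chi w$. For small $\eta>0$ this is a density with the stated curvature, and $4^j|\hat g(2^j)|\ge c\eta/j$ for large $j$.

Use $\|\Delta_h^4g\|_1\ge|e^{ith}-1|^4|\hat g(t)|$ with $t=2^j$ on $2^{-j}\le h<2^{1-j}$. This gives $B(g)\ge c\sum_j4^j|\hat g(2^j)|=\infty$. □

## THE LOWER BOUND

Fix a splitting of finite cost. Then $I(g)\le E\bar I/K$, so we may take $g$ continuous. By Theorem 1 it suffices to bound both $B(g)$ and $T_K(g)$ by $CE\bar I/K$.

**Lemma 1:** $B(g)\le CE\bar I/K$.

Proof: Let $q=\varphi^2$ be a density of finite information, with $\varphi\ge0$. Write $\delta_h^2=\Delta_h+\Delta_{-h}$ for the centered second difference. Then

$$\delta_h^2q=2\varphi\,\delta_h^2\varphi+(\Delta_h\varphi)^2+(\Delta_{-h}\varphi)^2,\qquad\|\Delta_{\pm h}\varphi\|_2^2=-\langle\varphi,\delta_h^2\varphi\rangle.$$

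Since $\|\varphi\|_2=1$, it follows that $\|\Delta_h^2q\|_1\le4\|\delta_h^2\varphi\|_2$. Plancherel's theorem and $\int_0^\infty\sin^4(u/2)u^{-3}du<\infty$ give

$$\int_0^\infty\|\Delta_h^2q\|_1^2\,\frac{dh}{h^3}\le CI(q).$$

For two such densities, $\Delta_h^4(q*\tilde q)=\Delta_h^2q*\Delta_h^2\tilde q$. By Cauchy–Schwarz, $B(q*\tilde q)\le C(I(q)I(\tilde q))^{1/2}$.

Given $V$, divide the $Z_k$ into two groups, each of size at least $K/3$. By (2), each group sum has information at most $9\bar I/K$. The lemma follows by averaging over $V$, since $B$ is convex. □

For the tail term, say that $m:\mathbb R\to[0,\infty]$ *controls* a density $q$ if

$$q(x+h)\ge q(x)\exp\big(-m(x)|h|-m(x)^2h^2\big)$$

whenever $h\ne0$ and $m(x)|h|\le\sqrt K$.

Every $q=\varphi^2$ of finite information has a control satisfying

$$\int m^2q\le CK\,I(q). \tag{5}$$

Indeed, let $u=M\varphi'/\varphi$, where $M$ is the uncentered Hardy–Littlewood maximal operator. If $u(x)|h|\le1/2$, then

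$$q(x+h)\ge q(x)(1-u(x)|h|)^2\ge q(x)e^{-4u(x)|h|}.$$

So $m=4\sqrt K\,u$ is a control, and (5) follows from the boundedness of $M$ on $L^2$.

**Lemma 2:** *Let $\epsilon=\epsilon_0+\epsilon_1+\epsilon_2$ have continuous density $g$. Suppose that, given a random element $\Lambda$, $\epsilon_0$ is constant and $\epsilon_1,\epsilon_2$ are independent. For $i=1,2$, let $m_i$, which may depend on $\Lambda$, either control the conditional density of $\epsilon_i$ or be identically infinite. Then*

$$T_K(g)\le C\,Em^2,\qquad m=\min\{m_1(\epsilon_1),m_2(\epsilon_2)\}.$$

Proof: Let $s>0$ and $s|h|\le\sqrt K$. Translating $\epsilon_i$ shows that for every Borel set $S$,

$$P(\epsilon\in S+h)\ge e^{-s|h|-s^2h^2}P(\epsilon\in S,\ m_i(\epsilon_i)\le s).$$

Average over $i$. For almost every $x$, and simultaneously for all rational $s,h$ as above,

$$g(x+h)\ge\tfrac12\,g(x)\,e^{-s|h|-s^2h^2}P(m\le s\mid\epsilon=x).$$

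Put $s_x=3\,(E\{m^2\mid\epsilon=x\})^{1/2}$. For $s>s_x$ the last probability is at least $8/9$. By continuity, for every real $h$ with $v=s_x|h|<\sqrt K$,

$$t\triangleq\log\frac{g(x)}{g(x+h)}\le\log\tfrac94+v+v^2.$$

If $t>1$, then $0.18\,t\le v+v^2$. This forces $v\ge0.15$, and hence $t\le45v^2$. If instead $v\ge\sqrt K$, then $\min(K,t)\le v^2$. Thus $b_K(x)\le45s_x^2$, and integration proves the lemma. □

Taking $\epsilon_1=\epsilon$ and using (5) gives, for any density of finite information,

$$T_K(g)\le CK\,I(g). \tag{6}$$

A splitting gives a better bound, because its many summands conceal a binomial variable. Extracting such a variable is a classical coupling device [17].

**Lemma 3:** $T_K(g)\le CE\bar I/K$.

Proof: For $K<16$ this follows from (6). Let $K\ge16$ and $n=\lceil K/8\rceil$, and condition on $V$. At least $K/2$ indices satisfy $I(q_k)\le2\bar I$. Take one of the corresponding summands as $\epsilon_1$, with the control $m_1$ from (5).

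For each of the other such indices, set

$$w=\frac1{12\sqrt{\bar I}},\qquad q_k^0(x)=\min_{|y-x|\le2w}q_k(y).$$

Then $\int q_k^0\ge1-4w\|q_k'\|_1\ge1/2$. Also, $q_k$ dominates the convolution of $q_k^0$ with the uniform density on $[-2w,2w]$. We can therefore generate $Z_k$ by tossing a fair coin, in such a way that on heads $Z_k$ contains an independent uniform summand. Write that summand as $w(\pm1+U_k)$, with a fair sign and an independent $U_k$ uniform on $[-1,1]$.

If there are fewer than $n$ heads, put $\epsilon_2=0$ and $m_2\equiv\infty$. Otherwise collect $n$ signs, with sum $S_n$, and two of the uniforms, and put

$$\epsilon_2=w(S_n+U+U').$$

Let $\Lambda$ record $V$, the coins, and all pieces not used in $\epsilon_1$ or $\epsilon_2$.

The density $q$ of $S_n+U+U'$ interpolates the values $P(S_n=s)/2$ linearly between lattice points. Since

$$\frac{P(S_n=s)}{P(S_n=s+2)}=\frac{n+s+2}{n-s},$$

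we have $|(\log q)'(x)|\le2(|x|+1)/n$ for almost every $|x|\le n/2$. Hence for $|x|,|h|\le n/4$,

$$q(x+h)\ge q(x)\exp\big(-2|h|(|x|+|h|+1)/n\big).$$

It follows that the density of $\epsilon_2$ is controlled by

$$m_2(wx)=\frac{12}{w}\Big(\frac{|x|}n+\frac1{\sqrt n}\Big)\quad(|x|\le n/4),$$

with $m_2=\infty$ elsewhere. Here $m_2(wx)\,w|h|\le\sqrt K\le\sqrt{8n}$ implies $|h|\le n/4$, as required.

Given $V$, the event $\{m_2(\epsilon_2)=\infty\}$ is independent of $\epsilon_1$. By Hoeffding's inequality it has probability at most $Ce^{-cK}$. Using $m_1$ on this event and $m_2$ off it,

$$E\{m^2\mid V\}\le CK\bar Ie^{-cK}+C\bar I/n\le C\bar I/K.$$

Now apply Lemma 2. □

## A MATCHING CONSTRUCTION

Now suppose $B(g)<\infty$. Let $\xi_j$, $j\in\mathbb Z$, be independent, each a sum of $3K$ fair signs divided by $\sqrt{3K}$. Define

$$W_j=\sum_{i\le j}2^i\xi_i,\qquad P_ju(x)=Eu(x+2^{j+1}\xi_0),$$

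so that $P_j$ is the transition operator from $W_j$ to $W_{j+1}$. For $i\ge j$,

$$|W_i-W_j|<4\sqrt K\,2^i,\qquad P(|W_i-W_j|\ge z2^i)\le2e^{-3z^2/8}, \tag{7}$$

the second bound being Hoeffding's inequality.

By binary expansion, $W_j$ is a sum of $3K$ independent uniforms of half-width $2^{j+1}/\sqrt{3K}$. A sum of three of these has a quadratic spline density, whose information is finite and, by scaling, equal to $CK4^{-j}$. The density $\psi_j$ of $W_j$ is the convolution of $K$ such splines. By Theorem 1,

$$g=\sum_j\psi_j*\mu_j\ \text{ with }\ \mu_j\ge0\quad\Longrightarrow\quad J_K(g)\le CK\sum_j4^{-j}\int\mu_j. \tag{8}$$

Our aim is to put as much mass as possible at coarse scales. Mass can be moved between scales along the walk, as it can along Brownian paths for Gaussian mixtures [18]. We start from a signed approximate deconvolution, in the spirit of [12]. We subtract a margin that covers its errors, and then restore positivity by the envelope of optimal stopping theory [19].

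The approximate deconvolution is

$$c_j(x)=g(x)-\tfrac23\big(g(x+2^j)-2g(x)+g(x-2^j)\big).$$

It satisfies $\int c_j=1$ and $c_j\le\frac73g$. We can write $P_jc_{j+1}-c_j=\kappa_j*g$, where $\kappa_j$ is the dilate by $2^j$ of a signed measure $\kappa$ with $\int(1+|s|^3)\,d|\kappa|\le C$. This measure annihilates polynomials of degree at most two. Indeed, for $g(x)=x^2$, both $c_j$ and $P_jc_{j+1}$ equal $x^2-\frac43 4^j$.

Call $[x-10\cdot2^j,\ x+10\cdot2^j]$ the *window* of $(j,x)$. For continuous $g$, let $o_j(x)$ be the maximum of $g$ on the window if that maximum exceeds $1.01$ times the minimum. Let $o_j(x)=0$ otherwise.

For a sequence of functions $v=(v_j)$, define

$$\|v\|_*=\sum_j2^{-j}\sum_{|Q|=2^j}\sup_Q|v_j|,$$

where $Q$ runs over dyadic intervals. Then $\sum_j4^{-j}\int|v_j|\le\|v\|_*$. Counting neighboring intervals shows that, for integers $s\ge-1$ and real $R\ge1$,

$$\Big\|\Big(\sup_{|y-\,\cdot\,|\le R2^j}|v_{j-s}(y)|\Big)_j\Big\|_*\le CR\,2^{-s}\|v\|_*. \tag{9}$$

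**Lemma 4:** *The density $g$ has a continuously differentiable version, and*

$$\|(\kappa_j*g)_j\|_*+I(g)+\|o\|_*\le CB(g).$$

Proof: Take a smooth probability density $\eta$ supported in $[1,2]$. Then

$$g-\int\eta(u)\,\Delta^4_{2^iu}g\,du=\zeta_i*g,$$

where $\zeta_i$ is the mass-preserving dilate by $2^i$ of a fixed smooth, compactly supported function of integral one. Put

$$g_i=(\zeta_i+\zeta_{i+1})*(\zeta_i-\zeta_{i+1})*g,\qquad\beta_i=\int_{2^i}^{2^{i+2}}\|\Delta_h^4g\|_1\frac{dh}{h^3}.$$

Then $\sum_i\beta_i=2B(g)$. Placing derivatives on the first factor gives

$$\|g_i^{(r)}\|_1\le C\,2^{(2-r)i}\beta_i,\qquad0\le r\le4. \tag{10}$$

For $r=0,1$ we have $\|g_i^{(r)}\|_\infty\le C\min\{2^{(1-r)i}\beta_i,\ 2^{-(1+r)i}\}$. So the telescoping series $\sum_ig_i$ converges uniformly, with its first derivative, to a version of $g$.

Any integrable, absolutely continuous $v$ satisfies

$$\sum_{|Q|=2^j}\sup_Q|v|\le2^{-j}\|v\|_1+\|v'\|_1. \tag{11}$$

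Taylor's formula gives $\|\kappa_j*v\|_1\le C\min\{\|v\|_1,\ 8^j\|v'''\|_1\}$. Apply this to $g_i$ and $g_i'$, and use (10) and (11), to obtain

$$2^{-j}\sum_{|Q|=2^j}\sup_Q|\kappa_j*g_i|\le C\,2^{-|i-j|}\beta_i.$$

Summing over $i$ and $j$ bounds the first term of the lemma.

Next let $N_i(x)=\sup_{h\ne0}|g_i(x+h)-g_i(x)-hg_i'(x)|/h^2$. For $|h|\le2^i$ the quotient is at most $\sup_{|y-x|\le2^i}|g_i''(y)|$. For $2^{j-1}<|h|\le2^j$ with $j>i$, it is at most

$$8\cdot4^{-j}\sup_{|y-x|\le2^j}|g_i(y)|+2^{1-j}|g_i'(x)|.$$

By (10) and (11), these two bounds have integrals at most $C\beta_i$ and $C2^{i-j}\beta_i$. Thus $N=\sum_iN_i$ has integral at most $CB(g)$. Since $g(x)+hg'(x)+h^2N(x)\ge g(x+h)\ge0$ for all $h$, the discriminant gives $(g')^2\le4gN$, as in Glaeser's classical inequality. Hence $I(g)\le CB(g)$.

Finally, let $\gamma=\sqrt{1.01}$. Call an interval $S$ a *crossing of level $l$* if $g$ takes the values $\gamma^l$ and $\gamma^{l+1}$ at its two ends and lies strictly between them inside. Crossings have disjoint interiors. Cauchy–Schwarz applied to $(\sqrt g)'$ therefore gives

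$$\sum_S\gamma^{l(S)}/|S|\le CI(g).$$

If $o_j(x)>0$, the window contains a crossing with $o_j(x)\le\gamma^{l(S)+2}$. A given crossing can serve in this way only when $20\cdot2^j\ge|S|$, and then only for $x$ in at most $C$ dyadic intervals of length $2^j$. Summing the geometric series in $j$ gives $\|o\|_*\le CI(g)$. □

Lemma 4 and (6) prove that $T_K(g)\le CKB(g)$. We now define an error $\omega_j$, a margin $a_j$, and a widened margin $d_j$:

$$\begin{aligned}
\omega_j&=|\kappa_j*g|+2P_jo_{j+1}+o_j,\\
a_j(x)&=4\sup\{(3/2)^{j-i}\omega_i(y):\ i\le j,\ |y-x|\le8(2^j-2^i)\},\\
d_j(x)&=\sup\{a_i(y):\ i\le j,\ |y-x|\le5(1+j-i)2^j\}.
\end{aligned}$$

These functions, like $b_K$, are lower semicontinuous and hence measurable. They satisfy $d_j\ge a_j\ge4\omega_j$ and

$$a_{j+1}(y)\ge\tfrac32a_j(x)\qquad\text{if }|y-x|\le8\cdot2^j. \tag{12}$$

Averaging (9) with $s=-1$ and $R=1+2|\xi_0|$ gives $\|(P_jo_{j+1})_j\|_*\le C\|o\|_*$. Since $\sum_{s\ge0}(3/4)^s$ and $\sum_{s\ge0}(1+s)2^{-s}$ converge, two more applications of (9) give

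$$\|d\|_*\le C\|a\|_*\le C\|\omega\|_*\le CB(g). \tag{13}$$

Call $(j,x)$ *regular* if $g(x)>0$ and $a_j(x)\le g(x)/100$. In that case $o_j(x)=0$, so $g$ varies by a factor of at most $1.01$ on the window, and $|c_j(x)-g(x)|\le0.02\,g(x)$.

Call $(j,x)$ *usable* if

$$g(x)>0,\qquad d_j(x)\le g(x)/300,\qquad25\cdot4^j\,b_K(x)\le1.$$

Usable pairs are regular. Set $r_j=c_j-a_j$ at usable pairs and $r_j=0$ elsewhere. Then $0\le r_j\le2g$. Because $\int c_j=1$ and $c_j\le\frac73g$,

$$1-\int r_j\le D_j\triangleq C\int d_j+C\int_{\{25\cdot4^jb_K>1\}}g.$$

By (13) and a geometric sum,

$$\sum_j4^{-j}D_j\le C\big(B(g)+T_K(g)\big). \tag{14}$$

So little mass is lost by keeping only the usable pairs. The next lemma shows that they place little mass on the irregular ones.

**Lemma 5:** *If $(j,x)$ is not regular, then*

$$\sum_{i\ge j}E\,r_i(x+W_i-W_j)\le g(x)/2.$$

Proof: Consider a usable pair $(i,y)$ with $i\ge j$, and put $z=|y-x|/2^i$. By (7) we may assume $z<4\sqrt K$. If $t=\log(g(y)/g(x))>1$, the definition of $b_K(y)$ gives $\min(K,t)\le z^2/25<K$. Hence

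$$t\le z^2/25. \tag{15}$$

In particular, no such pair exists when $g(x)=0$. So assume $g(x)>0$.

Give $y$ level $0$ if $g(y)\le e\,g(x)$, and level $l\ge1$ if $e^lg(x)<g(y)\le e^{l+1}g(x)$. Put $j_0=j$. For each level $l\ge1$ that occurs, let $j_l$ be the least integer at least $j$ such that the window of $(j_l,x)$ contains a point where $g>e^lg(x)$.

For $y$ of level $l$ we have $a_{j_l}(x)>g(y)/300$. For $l=0$ this follows from $a_j(x)>g(x)/100$. For $l\ge1$ it follows from $o_{j_l}(x)>e^lg(x)$.

If $i\ge j_l$, the condition $d_i(y)\le g(y)/300$ therefore forces $z>5(1+i-j_l)$. If $j\le i<j_l$, then $y$ is outside the window of $(j_l-1,x)$, so $z>5\cdot2^{j_l-i}\ge5(1+j_l-i)$. Together with (15), this gives

$$z^2\ge25\max\{l,\ (1+|i-j_l|)^2\}.$$

Now use $r_i\le2g$, the tail bound (7), and the fact that a maximum of two numbers is at least their mean. The sum in the lemma is at most

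$$4g(x)\sum_{l\ge0}e^{l+1}\sum_{s\in\mathbb Z}e^{-4l-4(1+|s|)^2}<g(x)/2.\qquad\square$$

Fix an integer $L$, and define

$$u_{L+1}=0,\qquad u_j=\max\{r_j,\ P_ju_{j+1}\}\quad(j\le L).$$

**Lemma 6:** *At regular pairs, $u_j\le c_j-a_j$. At all other pairs, $u_j\le g/2$.*

Proof: Since $u_j\le r_j+P_ju_{j+1}$, the second assertion follows from Lemma 5. We prove the first by downward induction. It holds at $j=L+1$, because $c_j-a_j\ge0$ at regular pairs.

Let $(j,x)$ be regular. We claim that for every $y$,

$$u_{j+1}(y)\le c_{j+1}(y)+2o_{j+1}(y)-\tfrac32a_j(x)\,\mathbf 1\{|y-x|\le8\cdot2^j\}. \tag{16}$$

If $(j+1,y)$ is regular, this follows from the induction hypothesis and (12). Otherwise $u_{j+1}(y)\le g(y)/2$, and there are two cases.

- If $|y-x|\le8\cdot2^j$, then $y$ and $y\pm2^{j+1}$ lie in the window of $(j,x)$. Thus $c_{j+1}(y)\ge0.98\,g(y)$ and $\frac32a_j(x)\le0.02\,g(y)$, which gives (16).
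- If $|y-x|>8\cdot2^j$, we need only $c_{j+1}+2o_{j+1}\ge g/2$ at $y$. When $o_{j+1}(y)=0$ we have $c_{j+1}\ge0.98\,g$ there. Otherwise $c_{j+1}\ge\frac73g-\frac43o_{j+1}$.

Average (16) over $y=x+2^{j+1}\xi_0$. By Chebyshev's inequality $P(|\xi_0|\le4)\ge15/16$, so

$$P_ju_{j+1}(x)\le c_j(x)+\omega_j(x)-\tfrac54a_j(x)\le c_j(x)-a_j(x).$$

The same bound holds for $r_j(x)$, which completes the induction. □

Proof of Theorem 3: Only the upper bound in (4) remains. By Lemma 6, $0\le u_j\le\frac73g$, and $\limsup u_j\le g$ pointwise as $j\to-\infty$. Dominated convergence gives $\int(u_j-g)_+\to0$. Also $\int u_j\ge\int r_j\ge1-D_j\to1$ by (14). Hence $u_j\to g$ in $L^1$, and so $\psi_j*u_j\to g$ in $L^1$.

Put $\mu_j=u_j-P_ju_{j+1}\ge0$. Since $\psi_j*P_ju=\psi_{j+1}*u$,

$$\psi_j*u_j=\sum_{i=j}^L\psi_i*\mu_i,\qquad\text{and therefore}\qquad g=\sum_{i\le L}\psi_i*\mu_i.$$

In particular $\int u_j\le1$. For $j<L$ we then have $\int\mu_j=\int u_j-\int u_{j+1}\le D_{j+1}$, while $\int\mu_L\le1$. By (8) and (14),

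$$J_K(g)\le CK\big(B(g)+T_K(g)+4^{-L}\big).$$

Let $L\to\infty$. □

## EM CONVERGENCE RATE

What does the extra information cost in iterations? Consider

$$\mathbf Y=\mathbf A\boldsymbol\theta+\boldsymbol\epsilon,$$

where $\mathbf A$ is an $N\times K$ matrix of full column rank with entries $\pm1$. The noise samples are independent with density $g$, and $I(g)<\infty$. Complete each sample independently by a decoupling CDS, which may differ from sample to sample.

Let $\mathbf F_{\mathbf X}(\boldsymbol\theta)$ be the sum of their Fisher information matrices for $\boldsymbol\theta$, and let $\mathbf F_{\mathbf Y}=I(g)\mathbf A'\mathbf A$. We measure speed by

$$\rho_{\mathbf X}(\boldsymbol\theta)=\rho\big(\mathbf I-\mathbf F_{\mathbf X}(\boldsymbol\theta)^{-1}\mathbf F_{\mathbf Y}\big),$$

where $\rho$ denotes spectral radius. We set $\rho_{\mathbf X}=1$ where $\mathbf F_{\mathbf X}$ is infinite or singular. This is formula (13) of [3]. It is the root-convergence factor with expected information in place of observed information, so it does not describe an individual data set.

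**Theorem 4:** *Every such choice of complete data satisfies*

$$\operatorname*{ess\,sup}_{\boldsymbol\theta}\rho_{\mathbf X}(\boldsymbol\theta)\ge1-\frac{I(g)}{J_K(g)}.$$

*If the columns of $\mathbf A$ are orthogonal and $J_K(g)<\infty$, the right side is the infimum over all such choices.*

Proof: The smallest eigenvalue of $\mathbf F_{\mathbf X}^{-1}\mathbf F_{\mathbf Y}$ is at most

$$\frac{\operatorname{tr}\mathbf F_{\mathbf Y}}{\operatorname{tr}\mathbf F_{\mathbf X}}=\frac{NK\,I(g)}{\operatorname{tr}\mathbf F_{\mathbf X}}.$$

Sign changes preserve the form of the prior in Theorem 1, so (3) applies to each sample. Summing over samples and letting $\ell\to\infty$ gives $\operatorname{ess\,sup}\operatorname{tr}\mathbf F_{\mathbf X}\ge NKJ_K$. This proves the bound.

For the converse, take a splitting of cost $J$ close to $J_K$. Permute its labels uniformly at random and record the permutation in $V$. Using this splitting for every sample gives $\mathbf F_{\mathbf X}=NJ\,\mathbf I$. For orthogonal columns $\mathbf F_{\mathbf Y}=NI(g)\,\mathbf I$, so $\rho_{\mathbf X}\equiv1-I(g)/J$. □

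For comparison, De Pierro's method [8] for log-concave noise separates the signals by the inequality

$$\log g\Big(r-\sum_kh_k\Big)\ge\frac1K\sum_k\log g(r-Kh_k).$$

For the densities of Corollary 1 with $p\ge2$, and those of Corollary 2 with $\delta<1$, the resulting surrogate has expected curvature $NKI(g)\,\mathbf I$. With orthogonal columns its factor is therefore $1-1/K$. The factor of SAGE with exact coordinate updates, computed in the same way, is zero because $\mathbf F_{\mathbf Y}$ is diagonal.

In contrast, for noise proportional to $\exp(-x^4)$, the best worst-case factor among the EM algorithms above is $1-\Theta(K^{-3/2})$. For the nearly Gaussian noise of Corollary 2, none of them has a factor bounded away from one.

These conclusions concern complete data built one sample at a time. They do not cover a CDS designed jointly for many samples and a particular $\mathbf A$, and we do not claim that our construction has an inexpensive E-step. Within this class, dividing Gaussian noise equally minimizes the worst-case information, and for any other noise (4) gives that minimum to within absolute constants.
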